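# SHARP LIMITS ON THE EUCLIDEAN-NORM ERROR OF PRECONDITIONED SYMMETRIC SOLVERS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric $Ax_\star=b$ with a positive definite preconditioner $M$, we determine how small a Euclidean-norm error can be guaranteed after $k$ products with $A$, assuming exact arithmetic, unrestricted dimension, and unlimited work with $M$. Suppose the eigenvalues of $M^{-1}A$ lie in a compact set $S\not\ni0$ and $\operatorname{cond}(M)\le C$. The best worst-case relative error among all deterministic or randomized algorithms is then exactly $\delta\sqrt{C}/\sqrt{1+(C-1)\delta^2}$, where $\delta$ is the min-max value on $S$ of residual polynomials of degree $k+1$. We also find the exact worst case for the preconditioned Krylov subspace, which is strictly larger when $C>1$ and $0<\delta<1$. If $S=[1,\kappa]$ and we assume instead that $\operatorname{cond}(A)\le K$, with $K\ge\kappa>1$, the formula holds within a factor $\sqrt{10}$ with $C=K/\kappa$, whereas preconditioned Krylov methods pay for all of $K$. For indefinite $A$ with singular values in a known interval and no bound on $\operatorname{cond}(M)$, clustering the preconditioned spectrum arbitrarily tightly around $\pm1$ does not improve the worst case at all. For positive definite $A$ of order at least $2k+3$, we give a computable Euclidean error bound within a factor $\sqrt2$ of the best one that follows from $k$ Lanczos steps and lower bounds on the spectra of $M^{-1}A$ and $M$.

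**Key words.** symmetric linear equations, preconditioning, CG, SYMMLQ, error bounds, matrix-vector complexity

**AMS subject classifications.** 65F08, 65F10, 65Y20

## 1. Introduction.

We study the solution of a nonsingular symmetric system $Ax_\star=b$ when $A\in\mathbb R^{n\times n}$ is available through products $Av$ and a symmetric positive definite (SPD) preconditioner $M$ is given. Standard methods include CG (Hestenes and Stiefel, 1952) and SYMMLQ (Paige and Saunders, 1975).

For SPD $A$ and $M=I$, Estrin, Orban, and Saunders (2019) obtain cheap upper bounds on the Euclidean error of both methods and prove that CG has the smaller error. Hallman (2020) improves the CG bound to one that is optimal for the information it uses. With a preconditioner, however, these become statements about the $M$-norm, as Estrin et al. note at the end of their subsection 3.2. Converting a relative error back to the Euclidean norm costs a factor $\sqrt{\operatorname{cond}(M)}$, which is large when $M$ is a good approximation to an ill-conditioned $A$.

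We ask how much of this loss could be avoided by a better bound or a better algorithm. The answer is expressed through

$$
\Phi(C,\delta):=\frac{\delta\sqrt C}{\sqrt{1+(C-1)\delta^2}},\qquad C\ge1,\quad 0\le\delta\le1. \tag{1}
$$

If $\delta$ is the classical polynomial bound on the relative $M$-norm error, then $\Phi(C,\delta)$ is exactly the best Euclidean guarantee over all preconditioners with $\operatorname{cond}(M)\le C$. Thus the full factor $\sqrt C$ must be paid as $\delta\to0$, even by a randomized algorithm that knows $M$ completely. If $\operatorname{cond}(A)$ is bounded in place of $\operatorname{cond}(M)$, definite and indefinite systems behave very differently. In the definite case a few unpreconditioned steps recover part of the loss. In the indefinite case the preconditioner can be worthless.

Section 2 defines the model and constructs hard instances. Section 3 gives the exact worst cases for general algorithms and for Krylov methods. Sections 4 and 5 treat definite and indefinite $A$ with bounded $\operatorname{cond}(A)$. Section 6 returns to computable bounds and to the comparison of CG with SYMMLQ, and section 7 discusses earlier work. Exact arithmetic is assumed throughout.

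**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|u\|_H^2=u^THu$ for SPD $H$, and $e_j$ for the $j$th coordinate vector. The relation $X\succeq Y$ means that $X-Y$ is positive semidefinite. The eigenvalues of $M$ are $m_1\ge\dots\ge m_n>0$. Iterations start from zero, and

$$
\mathcal K_j:=\operatorname{span}\{M^{-1}b,\ (M^{-1}A)M^{-1}b,\ \dots,\ (M^{-1}A)^{j-1}M^{-1}b\}.
$$

## 2. Overview of the model.

Let $S\subset\mathbb R\setminus\{0\}$ be nonempty and compact, and let $1\le C,K\le\infty$. The class $\mathcal P(S;C,K)$ contains all triples $(A,M,b)$ of any order with $A$ symmetric, $M$ SPD, $b\ne0$, and

$$
\operatorname{spec}(M^{-1}A)\subseteq S,\qquad \operatorname{cond}(M)\le C,\qquad \operatorname{cond}(A)\le K .
$$

An algorithm is given $M,b,S,C,K$. When $K<\infty$ it is also given an interval $[a,Ka]$ containing the singular values of $A$. It forms $k$ adaptively chosen products with $A$ and returns a vector $z$. All other work is free. Randomized algorithms are assumed measurable, and $\mathbb E$ denotes expectation. Define

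$$
E_k(S;C,K):=\inf_{\text{algorithms}}\ \sup_{\mathcal P(S;C,K)}\frac{(\mathbb E\|x_\star-z\|^2)^{1/2}}{\|x_\star\|},
\qquad
G_k(S;C,K):=\sup_{\mathcal P(S;C,K)}\ \min_{z\in\mathcal K_{k+1}}\frac{\|x_\star-z\|}{\|x_\star\|}.
$$

After $k$ products, the iterates of preconditioned CG, SYMMLQ, MINRES, and Chebyshev iteration lie in $\mathcal K_{k+1}$. Hence $G_k$ is a lower bound on the worst-case error of each of them.

Let

$$
\delta_d(S):=\min\Big\{\max_{\lambda\in S}|p(\lambda)|\ :\ \deg p\le d,\ p(0)=1\Big\}.
$$

For $\kappa>1$, the Chebyshev polynomials give

$$
\delta_d([1,\kappa])=\frac{2\rho^d}{1+\rho^{2d}},\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}. \tag{2}
$$

We abbreviate $\delta:=\delta_{k+1}(S)$. If $p(\lambda)=1-\lambda q(\lambda)$ attains $\delta$, then $x^P:=q(M^{-1}A)M^{-1}b\in\mathcal K_{k+1}$ costs $k$ products, and $x_\star-x^P=p(M^{-1}A)x_\star$. The matrix $M^{-1}A$ is self-adjoint in the $M$ inner product, and also in the $A$ inner product if $A$ is SPD. Therefore

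$$
\|x_\star-x^P\|_H\le\delta\|x_\star\|_H\qquad\text{for } H=M,\ \text{ and for } H=A \text{ if $A$ is SPD}. \tag{3}
$$

If $S$ has at most $k+1$ points, then $\delta=0$ and the results of section 3 are trivial. We exclude this case from the proofs.

**2.1. Extremal tridiagonal systems.** The first lemma is a form of the classical sharpness argument for polynomial bounds (Greenbaum, 1979).

**Lemma 1.** *For distinct nonzero nodes $\lambda_0,\dots,\lambda_d$ and positive weights $w_i$ with sum one, let*

$$
\sigma^2:=\min\Big\{\sum_i w_i\,p(\lambda_i)^2\ :\ \deg p\le d,\ p(0)=1\Big\},\qquad \sigma\ge0 .
$$

1. *If $S$ has at least $d+1$ points, the nodes can be chosen in $S$, with suitable weights, so that $\sigma=\delta_d(S)$.*
2. *For any nodes and weights, there is a symmetric tridiagonal $T$ with eigenvalues $\lambda_i$ and off-diagonal entries $\beta_2,\dots,\beta_{d+1}>0$, and a vector $y$, such that*
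$$
Ty=\beta_1e_1,\qquad \beta_1>0,\qquad \|y\|=1,\qquad |y_{d+1}|=\sigma. \tag{4}
$$
*If the nodes and weights are symmetric about zero, $T$ has zero diagonal.*

*Proof.* Part 1 is trivial for $d=0$. Otherwise let $p$ attain $\delta_d(S)>0$. By the characterization of best uniform approximation (Cheney, 1966, Chapter 3), the origin is a convex combination of vectors $p(\lambda)(\lambda,\dots,\lambda^d)$ with $\lambda\in S$ and $|p(\lambda)|=\delta_d(S)$. By Carathéodory's theorem, $d+1$ points suffice. Fewer do not, because such vectors at $d$ or fewer distinct nonzero points are independent. Take these points and coefficients as nodes and weights. Every admissible $\tilde p$ satisfies $\sum_i w_ip(\lambda_i)(\tilde p-p)(\lambda_i)=0$, so $p$ attains $\sigma$ and $\sigma=\delta_d(S)$.

For part 2, let $\Lambda=\operatorname{diag}(\lambda_i)$ and $f=(\sqrt{w_i})_i$. The Lanczos process on $(\Lambda,\Lambda f)$ runs for $d+1$ steps and produces an orthogonal $V$. Put $T=V^T\Lambda V$ and $y=V^Tf$. Then $Ty=\beta_1e_1$, and $|y_{d+1}|$ is the distance from $f$ to $\operatorname{span}\{\Lambda f,\dots,\Lambda^df\}$, which is $\sigma$. In the symmetric case the Lanczos polynomials are alternately even and odd, so the diagonal vanishes. ∎

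**2.2. Hiding the last component.** To handle randomized algorithms, we replace each coordinate by a randomly rotated block. Let $T$ be symmetric tridiagonal of order $k+2$, and let $N>2k$. Take independent Haar-distributed orthogonal matrices $Q_1,\dots,Q_{k+1}$ of order $N$, and set

$$
U_1=I,\quad U_{j+1}=Q_jU_j,\quad U=\operatorname{diag}(U_1,\dots,U_{k+2}),\quad B=U(T\otimes I_N)U^T. \tag{5}
$$

Fix a unit vector $u_1\in\mathbb R^N$ and let $u_j=U_ju_1$. If $Ty=\beta_1e_1$, then in block form

$$
B\,(y_1u_1,\dots,y_{k+2}u_{k+2})=(\beta_1u_1,0,\dots,0). \tag{6}
$$

**Lemma 2.** *If a possibly randomized algorithm computes $w\in\mathbb R^N$ from $T$, $u_1$, and $k$ adaptive products with $B$, then for every fixed scalar $c$,*

$$
\mathbb E\|cu_{k+2}-w\|^2\ge c^2(1-\gamma_N),\qquad \gamma_N:=\frac{(k+1)^2(2k+1)}{N-2k}.
$$

*Proof.* By conditioning on its random choices, we may assume the algorithm is deterministic. The diagonal blocks of $B$ are multiples of $I$, and block $(j+1,j)$ is a multiple of $Q_j$. A product with $q=(q_1,\dots,q_{k+2})$ is therefore determined by the vectors $Q_jq_j$ and $Q_j^Tq_{j+1}$, $1\le j\le k+1$. We reveal all of these.

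Let $\mathcal F_t$ be the information revealed by the first $t$ queries $q^{(1)},\dots,q^{(t)}$. It specifies $Q_j$ on

$$
\mathcal D_j^t:=\operatorname{span}\{q_j^{(s)},\ Q_j^Tq_{j+1}^{(s)}:\ s\le t\},\qquad \dim\mathcal D_j^t\le2t .
$$

Given $\mathcal F_t$, the $Q_j$ are independent, and each is uniform among the orthogonal matrices with the observed values on $\mathcal D_j^t$. This follows by induction on the individual evaluations. Each applies one $Q_j$ or $Q_j^T$ to a vector determined by earlier answers, so in suitable bases it reveals at most one column or row of the unobserved block of that matrix. A Haar matrix conditioned on one column or row is Haar on the complementary subspaces.

For $0\le t\le k$, let $P_t$ be the orthogonal projector onto $\mathcal D_{t+1}^t$. Let $P_{k+1}$ be the orthogonal projector onto $\operatorname{span}\{w\}$. Put $a_t=\|P_tu_{t+1}\|$, so that $a_0=0$.

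Fix $1\le t\le k+1$, and condition on $\mathcal F_{t-1}$ and on all $Q_j$ with $j\ne t$. This fixes $u_t$ and $P_{t-1}$. It also fixes $P_t$: for $t\le k$ the query $q^{(t)}$ and the matrix $Q_{t+1}$ are fixed, and for $t=k+1$ the output $w$ is fixed. Write

$$
u_{t+1}=Q_tP_{t-1}u_t+g,\qquad g:=Q_t(I-P_{t-1})u_t .
$$

The first term has norm $a_{t-1}$. The vector $g$ is uniform on a sphere of radius at most one in a fixed subspace of dimension at least $N-2k$. Since $\operatorname{rank}P_t\le2k+1$,

$$
a_t\le a_{t-1}+\|P_tg\|,\qquad \mathbb E\|P_tg\|^2\le\frac{2k+1}{N-2k}.
$$

Minkowski's inequality gives $\mathbb E\,a_{k+1}^2\le\gamma_N$. Finally, $\|cu_{k+2}-w\|^2\ge c^2(1-a_{k+1}^2)$. ∎

## 3. The smallest attainable error when cond(M) is bounded.

**3.1. General algorithms.** The optimal method applies one correction to $x^P$. If $\nu I\preceq M\preceq C\nu I$ and $\delta<1$, define

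$$
x^E:=\frac{(1-\delta^2)\,x^P+\delta^2\,Mx^P/\nu}{1+(C-1)\delta^2}. \tag{7}
$$

No product with $M$ is needed, because one can form $Mx^P=q(AM^{-1})b$ first and then solve for $x^P$.

**Theorem 3.** *For $k\ge0$ and $1\le C<\infty$,*

$$
E_k(S;C,\infty)=\Phi(C,\delta).
$$

*More precisely, the following hold with $A$ ranging over symmetric matrices such that $\operatorname{spec}(M^{-1}A)\subseteq S$.*

1. *If $\nu I\preceq M\preceq C\nu I$ and $\delta<1$, then $\|x_\star-x^E\|\le\Phi(C,\delta)\|x_\star\|$.*
2. *For every SPD $M$ of order $n\ge3k+2$ there is a $b$ such that each deterministic algorithm has, for some $A$, relative error at least $\Phi(m_{2k+1}/m_{n-k},\delta)$.*
3. *For $M=\operatorname{diag}(CI_{(k+1)N},I_N)$ with $N>2k$ there is a $b$ such that each randomized algorithm has, for some $A$, mean-square relative error at least $(1-\gamma_N)\Phi(C,\delta)^2$.*

*Proof.* The formula follows from parts 1 and 3 as $N\to\infty$. When $\delta=1$, the output $z=0$ replaces part 1.

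*Part 1.* Replacing $M$ by $M/\nu$ in (3) and (7), we may take $\nu=1$. Write $x=x_\star$, $v=x^P$, and $t=\delta^2/(1-\delta^2)$. Substituting $\|x\|_M^2=\|x-v\|_M^2+2x^TMv-v^TMv$ into (3) gives

$$
\|x-v\|^2\le\|x-v\|_M^2\le t\,(2x^TMv-v^TMv).
$$

With $W=I+tM$, this says

$$
\|x\|^2-2x^TWv+v^TWv\le0 .
$$

Let $\omega=1+tC$, so that $x^E=Wv/\omega$. Since $0\prec W\preceq\omega I$, we have $v^TWv\ge\|Wv\|^2/\omega=\omega\|x^E\|^2$. Hence $\|x\|^2-2\omega x^Tx^E+\omega\|x^E\|^2\le0$, which rearranges to

$$
\|x-x^E\|^2\le(1-1/\omega)\|x\|^2=\Phi(C,\delta)^2\|x\|^2 .
$$

For the other two parts, take $T$ and $y$ from Lemma 1 with $d=k+1$ and $|y_{k+2}|=\delta$. We set $A=M^{1/2}BM^{1/2}$ with $\operatorname{spec}(B)\subseteq S$. Because $M$ is known, products with $A$ and with $B$ are equivalent.

*Part 2.* Choose an orthonormal eigenbasis of $M$. Let $\mathcal H$ be spanned by the eigenvectors for $m_1,\dots,m_{2k+1}$, and $\mathcal L$ by those for $m_{n-k},\dots,m_n$. These subspaces are orthogonal. Fix $s\in S$ and a unit vector $v_1\in\mathcal H$, and put $b=\beta_1M^{1/2}v_1$.

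When the algorithm requests $Bq_j$, choose a unit vector $v_{j+1}\in\mathcal H$ orthogonal to $v_1,\dots,v_j$ and $q_1,\dots,q_j$. This is possible because $2j<\dim\mathcal H$. After the last query, choose a unit vector $v_{k+2}\in\mathcal L$ orthogonal to $q_1,\dots,q_k$. Define

$$
B=sI+V(T-sI)V^T,\qquad V=[v_1\ \cdots\ v_{k+2}].
$$

Then $\operatorname{spec}(B)\subseteq S$. Only the first $j$ entries of $V^Tq_j$ can be nonzero, and $T$ is tridiagonal. Thus $Bq_j$ is determined by $q_j$ and $v_1,\dots,v_{j+1}$, so it can be returned when requested. No answer depends on the sign of $v_{k+2}$.

The solution is $M^{-1/2}Vy$. For the two signs it equals $x_{\mathcal H}\pm x_{\mathcal L}$, where $x_{\mathcal H}\in\mathcal H$, $x_{\mathcal L}\in\mathcal L$, and

$$
\|x_{\mathcal H}\|^2\le\frac{1-\delta^2}{m_{2k+1}},\qquad \|x_{\mathcal L}\|^2\ge\frac{\delta^2}{m_{n-k}} .
$$

The output is at distance at least $\|x_{\mathcal L}\|$ from one of the two solutions. Its squared relative error there is at least

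$$
\frac{\|x_{\mathcal L}\|^2}{\|x_{\mathcal H}\|^2+\|x_{\mathcal L}\|^2}\ge\Phi(m_{2k+1}/m_{n-k},\delta)^2 .
$$

*Part 3.* Take $B$ from (5) and $b=M^{1/2}(\beta_1u_1,0,\dots,0)$. Neither $M$ nor $b$ depends on $U$. By (6), the last block of $x_\star$ is $y_{k+2}u_{k+2}$, and $\|x_\star\|^2=(1-\delta^2)/C+\delta^2$. Lemma 2, applied to the last block of $z$, gives

$$
\mathbb E\|x_\star-z\|^2\ge(1-\gamma_N)\delta^2=(1-\gamma_N)\Phi(C,\delta)^2\|x_\star\|^2 .
$$

This is an average over $U$, so the same bound holds for some fixed $U$. ∎

Part 2 shows that the loss also occurs with ordinary preconditioners. For example, let $M$ be the five-point Dirichlet Laplacian on a square grid with $n\ge4k+2$ points. Its explicit eigenvalues give $m_{2k+1}\ge m_1/2$ and $m_{n-k}\le\lceil\sqrt{k+1}\,\rceil^2m_n\le2(k+1)m_n$. The optimal deterministic error for this $M$ therefore lies between $\Phi(\operatorname{cond}(M)/(4k+4),\delta)$ and $\Phi(\operatorname{cond}(M),\delta)$ whenever $\operatorname{cond}(M)\ge4k+4$.

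**3.2. Preconditioned Krylov methods.** The vector (7) generally lies outside $\mathcal K_{k+1}$. The next theorem shows that leaving this subspace is necessary. Write $\delta=\sin\theta$ with $0\le\theta\le\pi/2$, and define

$$
\Psi(C,\delta):=\frac{2\tau}{1+\tau^2},\qquad \tau:=\min\{1,\sqrt C\tan(\theta/2)\}. \tag{8}
$$

**Theorem 4.** *For $1\le C<\infty$, we have $G_k(S;C,\infty)=\Psi(C,\delta)$. If $S\subset(0,\infty)$ and $1\le K<\infty$, then also $G_k(S;\infty,K)=\Psi(K,\delta)$.*

*Proof.* For the first claim let $H=M$. For the second let $H=A$ and $C=K$.

The upper bound is a form of Wielandt's inequality (Horn and Johnson, 2013, section 7.4), which we derive directly. It is trivial if $\tau=1$, so assume $\tau<1$. By (3), the angle between $x_\star$ and $x^P$ in the $H$ inner product is at most $\theta$. Let $u,v$ be these vectors scaled to unit $H$-norm, and let $\phi$ be their Euclidean angle. With $r=2\|u\|\|v\|/(\|u\|^2+\|v\|^2)\in(0,1]$,

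$$
\frac{1-r\cos\phi}{1+r\cos\phi}=\frac{\|u-v\|^2}{\|u+v\|^2}\le C\,\frac{\|u-v\|_H^2}{\|u+v\|_H^2}\le\tau^2<1 .
$$

Thus $\cos\phi>0$, and the left side is at least $\tan^2(\phi/2)$. The relative distance from $x_\star$ to $\operatorname{span}\{x^P\}$ is then $\sin\phi\le\Psi(C,\delta)$.

For the lower bound, take $T$ and $y$ from Lemma 1 with $d=k+1$ and $\sigma=\delta$. Let $\mathcal W=\operatorname{span}\{e_1,\dots,e_{k+1}\}$, and write $y=\cos\theta\,y'\pm\sin\theta\,e_{k+2}$ with a unit vector $y'\in\mathcal W$. Set

$$
f=\frac{y-y'}{\|y-y'\|},\qquad c=\min\{\sqrt C,\cot(\theta/2)\}\ge1,\qquad F=I+(c-1)ff^T .
$$

The matrix $F$ stretches $y-y'$ by $c$ and fixes the orthogonal vector $y+y'$. So the angle $\phi$ between $Fy$ and $Fy'$ satisfies $\tan(\phi/2)=c\tan(\theta/2)=\tau$. The part of $\mathcal W$ orthogonal to $y'$ is orthogonal to the whole plane of $y$ and $y'$, and $F$ fixes it. Hence

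$$
\operatorname{dist}(Fy,F\mathcal W)=\sin\phi\,\|Fy\|=\Psi(C,\delta)\|Fy\| .
$$

For the first claim take $M=F^{-2}$ and $A=F^{-1}TF^{-1}$. For the second take $A=F^{-2}$ and $M=F^{-1}T^{-1}F^{-1}$. In both cases $\operatorname{cond}(H)=c^2\le C$ and $M^{-1}A=FTF^{-1}$. With $b=AFy$, we obtain $x_\star=Fy$, $M^{-1}b=\beta_1Fe_1$, and $\mathcal K_{k+1}=F\mathcal W$. ∎

Write the relative Euclidean error as $\sin\phi$. The two theorems then say that

$$
\tan\phi=\sqrt C\tan\theta\quad\text{(all algorithms)},\qquad
\tan\frac\phi2=\min\Big\{1,\sqrt C\tan\frac\theta2\Big\}\quad\text{(Krylov subspace)} .
$$

The double-angle formula gives $\Psi(C,\delta)>\Phi(C,\delta)$ for $C>1$ and $0<\delta<1$, although both are asymptotic to $\sqrt C\delta$ as $\delta\to0$.

For $S=[1,\kappa]$, (2) gives $\tan(\theta/2)=\rho^{k+1}$. The Krylov worst case is therefore the Chebyshev curve (2) delayed by exactly $\ln\sqrt C/\ln(1/\rho)$ steps. During the delay, $\mathcal K_{k+1}$ can be orthogonal to $x_\star$.

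## 4. Bounds when A is positive definite and cond(A) is bounded.

A bound on $\operatorname{cond}(A)$ is a property of the problem and does not change with the choice of $M$. Under this assumption the gap between Krylov methods and general algorithms persists as $k\to\infty$ and is of order $\sqrt\kappa$ for large $\kappa$. Algorithm 1 achieves the improvement.

> **Algorithm 1.** Preconditioned iteration with an unpreconditioned start.
>
> **Input:** $A,M,b,\kappa$ with $M\preceq A\preceq\kappa M$, and $k\ge s:=\lfloor(\sqrt\kappa-1)/2\rfloor$.
>
> 1. Take $s$ steps of unpreconditioned CG, obtaining $x_s$ and $r_s=b-Ax_s$.
> 2. Use the remaining $k-s$ products to form the preconditioned Chebyshev iterate $x^P$ for the system $Ax=r_s$.
> 3. Return $z=x_s+x^P$.

**Theorem 5.** *Let $S=[1,\kappa]$, $1<\kappa\le K<\infty$, $1\le C\le\infty$, and $D=\min\{C,K/\kappa\}$. For all $k\ge0$,*

$$
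\Phi(D,\delta)\le E_k(S;C,K)\le\sqrt{10}\,\Phi(D,\delta). \tag{9}
$$

*For $k\ge s$, Algorithm 1 satisfies*

$$
\|x_\star-z\|\le6\sqrt{K/\kappa}\ \rho^{k+1}\|x_\star\|\qquad\text{on }\mathcal P(S;\infty,K). \tag{10}
$$

*Proof.* If $\operatorname{cond}(M)\le D$ and $M\preceq A\preceq\kappa M$, then $\operatorname{spec}(A)\subseteq[m_n,Km_n]$. Thus $\mathcal P(S;D,\infty)\subseteq\mathcal P(S;C,K)$, and the choice $a=m_n$ gives the algorithm no new information. Theorem 3 yields the lower bound in (9), and also the upper bound when $D=C$.

To prove (10), let $L=\|A\|$. For $\lambda=L\sin^2\phi$, the expression

$$
p(\lambda)=\frac{\sin((2s+1)\phi)}{(2s+1)\sin\phi}
$$

is a polynomial of degree $s$ in $\lambda$. It satisfies $p(0)=1$ and $\sqrt\lambda\,|p(\lambda)|\le\sqrt L/(2s+1)$ on $[0,L]$. Since CG minimizes the $A$-norm error,

$$
\|x_\star-x_s\|_A\le\frac{\sqrt L}{2s+1}\|x_\star\| .
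$$

By (2) and (3), step 2 multiplies the $A$-norm error by at most $2\rho^{k+1-s}$. Using $A\succeq(L/K)I$, we obtain

$$
\|x_\star-z\|\le\frac{2\sqrt K\rho^{k+1-s}}{2s+1}\|x_\star\| .
$$

It remains to show that

$$
\frac{\sqrt\kappa\,\rho^{-s}}{2s+1}\le3. \tag{11}
$$

We have $\sqrt\kappa\in[2s+1,2s+3)$. On this range the function $t\mapsto t\,((t+1)/(t-1))^s$ increases, because its logarithmic derivative is $1/t-2s/(t^2-1)\ge0$. The left side of (11) is therefore at most

$$
\frac{2s+3}{2s+1}\Big(1+\frac1{s+1}\Big)^{s}
=\frac{2s^2+5s+3}{2s^2+5s+2}\Big(1+\frac1{s+1}\Big)^{s+1}.
$$

This equals $3$ for $s=0$ and $5/2$ for $s=1$. It is at most $21e/20<3$ for $s\ge2$. This proves (10).

Now let $D=K/\kappa$. If $6\sqrt D\rho^{k+1}\ge1$, return zero. Otherwise $\rho^{k+1}<1/6$, while (11) gives $\rho^s\ge1/3$. Thus $k\ge s$ and Algorithm 1 applies. Put

$$
t=\frac{\sqrt D\,\delta}{\sqrt{1-\delta^2}}=\frac{2\sqrt D\rho^{k+1}}{1-\rho^{2k+2}} . \tag{12}
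$$

In either case the relative error is at most $\min\{1,3t\}\le\sqrt{10}\,t/\sqrt{1+t^2}=\sqrt{10}\,\Phi(D,\delta)$. ∎

**Corollary 6.** *Let $1<\kappa\le K<\infty$ and $0<\varepsilon\le1/2$. On $\mathcal P([1,\kappa];\infty,K)$,*

$$
E_k\le\varepsilon\ \text{ requires }\ k+1\ge\frac{\ln(\sqrt{K/\kappa}/\varepsilon)}{\ln(1/\rho)},
\qquad
G_k\le\varepsilon\ \text{ requires }\ k+1\ge\frac{\ln(\sqrt K/\varepsilon)}{\ln(1/\rho)} .
$$

*Each condition becomes sufficient when $\ln6$ is added to its numerator.*

*Proof.* If $\Phi(K/\kappa,\delta)\le\varepsilon$, then $t\le2\varepsilon$ in (12), so $\sqrt{K/\kappa}\,\rho^{k+1}\le\varepsilon$. Sufficiency follows from (10). For $G_k$, use Theorem 4 and $\tau\le\Psi\le2\tau$ in (8). ∎

When $K=\kappa^2$ and $\varepsilon$ is fixed, Algorithm 1 therefore halves the worst-case number of products asymptotically as $\kappa\to\infty$, and no algorithm saves a larger factor. For a numerical instance, take $\kappa=10^4$, $K=10^8$, and $k=459$. Then $G_k=1$, while (10) guarantees a relative error below $0.061$.

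Preconditioned CG may replace Chebyshev iteration in step 2. Because it minimizes the $A$-norm error, it satisfies (10) with one additional product.

## 5. A lower bound with A indefinite.

By Corollary 6, a good preconditioner for an SPD system makes the cost logarithmic in $\operatorname{cond}(A)$. No such statement holds for the indefinite systems for which SYMMLQ was designed. For $0<\eta<1$, let

$$
S_\eta:=[-1-\eta,-1+\eta]\cup[1-\eta,1+\eta].
$$

**Theorem 7.** *Let $1<K<\infty$, $0<\eta<1$, $k\ge0$, and $\ell=\lfloor(k+1)/2\rfloor$. Then*

$$
E_k(S_\eta;\infty,K)=\frac{2\varrho^\ell}{1+\varrho^{2\ell}},\qquad \varrho:=\frac{K-1}{K+1}. \tag{13}
$$

*This value is independent of $\eta$ and is attained by an algorithm that ignores $M$. The lower bound holds even for diagonal $M$.*

*Proof.* By (2), the right side is $\sigma:=\delta_\ell([1,K^2])$. If $p$ attains $\sigma$, then $z=x_\star-p(A^2/a^2)x_\star$ can be formed from $b$ with at most $k$ products, and its relative error is at most $\sigma$.

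For the lower bound we may assume $k=2\ell$, since increasing an odd $k$ by one does not change $\ell$. Take nodes $\lambda_i\in[1,K^2]$ and weights $w_i$ from part 1 of Lemma 1 with $d=\ell$. Give each of the $k+2$ points $\pm\sqrt{\lambda_i}$ the weight $w_i/2$. For $p(\lambda)=p_0(\lambda^2)+\lambda p_1(\lambda^2)$ of degree at most $k+1$, the weighted sum of squares is

$$
\sum_iw_i\big(p_0(\lambda_i)^2+\lambda_ip_1(\lambda_i)^2\big).
$$

Its minimum subject to $p(0)=1$ is $\sigma^2$. Part 2 of Lemma 1 gives $T$ of order $k+2$, with zero diagonal and singular values in $[1,K]$, and $y$ satisfying (4) with $|y_{k+2}|=\sigma$.

Let $c_j=1$ for odd $j$ and $c_j=\eta$ for even $j$. Define $F=\operatorname{diag}(f_1,\dots,f_{k+2})$ by

$$
f_1=1,\qquad f_{j+1}=\frac{\beta_{j+1}}{c_jf_j}.
$$

Then $F^{-1}TF^{-1}$ has zero diagonal and off-diagonal entries $1,\eta,1,\dots,\eta,1$. It differs from a direct sum of blocks $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ by a symmetric matrix of norm at most $\eta$. Its eigenvalues therefore lie in $S_\eta$.

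Take $A=B$ from (5), $M=F^2\otimes I_N$, $b=(\beta_1u_1,0,\dots,0)$, and $a=1$. Since $M$ commutes with $U$,

$$
M^{-1/2}AM^{-1/2}=U\big((F^{-1}TF^{-1})\otimes I_N\big)U^T .
$$

Thus $(A,M,b)\in\mathcal P(S_\eta;\infty,K)$, and $M$ and $b$ do not depend on $U$. By (6), $\|x_\star\|=1$ and the last block of $x_\star$ is $y_{k+2}u_{k+2}$. Lemma 2 gives $\mathbb E\|x_\star-z\|^2\ge(1-\gamma_N)\sigma^2$. Let $N\to\infty$. ∎

On these systems, (3) reduces the relative $M$-norm error to at most $2\eta^\ell$, yet no algorithm improves on the unpreconditioned Euclidean worst case. The preconditioners involved are necessarily ill-conditioned. For $\eta<\varrho$ and $\ell\ge1$, comparing (13) with Theorem 3 forces $\operatorname{cond}(M)\ge(\varrho/\eta)^{2\ell}$.

## 6. Computable error bounds.

The preceding results concern worst cases. We now fix an arbitrary SPD problem and ask what can be certified during that particular run.

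**6.1. The best bound for a given run.** After $k\ge1$ steps without termination, the preconditioned Lanczos process gives

$$
AV_k=MV_kT_k+\beta_{k+1}Mv_{k+1}e_k^T,\qquad V_{k+1}^TMV_{k+1}=I,\qquad b=\beta_1Mv_1,
$$

with $\beta_1,\dots,\beta_{k+1}>0$. Suppose we know $\mu,\nu>0$ such that $A\succeq\mu M$ and $M\succeq\nu I$. Here $\mu$ plays the role of $\lambda_{\rm est}$ in Estrin et al. (2019).

Call a symmetric pair $(A',M')$ *consistent* if

$$
A'\succeq\mu M',\qquad M'\succeq\nu I,\qquad A'V_k=AV_k,\qquad M'V_{k+1}=MV_{k+1}.
$$

A consistent pair reproduces every vector and scalar of the run. The best bound on the error of a point $z$ that these data justify is therefore

$$
\Delta(z):=\sup\{\|(A')^{-1}b-z\|:\ (A',M')\text{ consistent}\}.
$$

Strict interlacing gives $T_k\succ\mu I$. Let $x_k^C=\beta_1V_kT_k^{-1}e_1$ be the CG iterate, and define

$$
\begin{aligned}
\xi&=-\beta_1\beta_{k+1}e_k^TT_k^{-1}e_1\ne0, &
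h&=v_{k+1}-\beta_{k+1}V_kT_k^{-1}e_k,\\
\chi&=\mu+\beta_{k+1}^2e_k^T\big((T_k-\mu I)^{-1}-T_k^{-1}\big)e_k>0,\quad &
\hat x&=x_k^C+\frac{\xi}{2\chi}h,\qquad R=\frac{|\xi|}{2\sqrt{\mu\chi}} .
\end{aligned}
$$

Then $b-Ax_k^C=\xi Mv_{k+1}$, the vector $h$ is parallel to the next CG direction, and $\chi$ is the last pivot of the Gauss–Radau matrix. The scalars cost $O(1)$ operations per step.

**Theorem 8.** *In this setting, if $n\ge2k+3$, then for every $z$,*

$$
\Big(\|z-\hat x\|^2+\frac{R^2}{\nu}\Big)^{1/2}\le\Delta(z)\le\|z-\hat x\|+\frac R{\sqrt\nu}. \tag{14}
$$

*In particular, $\min_z\Delta(z)=\Delta(\hat x)=R/\sqrt\nu$, and the upper bound is always within a factor $\sqrt2$ of $\Delta(z)$. If $M$ is known completely, so that only $M'=M$ is allowed, the lower bound holds with $m_{n-k-1}$ in place of $\nu$.*

*Proof.* Fix $M'\succeq\nu I$ with $M'V_{k+1}=MV_{k+1}$, and extend $V_{k+1}$ to an $M'$-orthonormal basis $V=[v_1\ \cdots\ v_n]$. The symmetric matrices $A'$ with $A'V_k=AV_k$ are exactly those for which

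$$
V^TA'V=\begin{bmatrix}T_k&\beta_{k+1}e_ke_1^T\\ \beta_{k+1}e_1e_k^T&\Sigma+\beta_{k+1}^2(e_k^TT_k^{-1}e_k)e_1e_1^T\end{bmatrix}
$$

with $\Sigma$ symmetric. Taking a Schur complement shows that $A'\succeq\mu M'$ if and only if

$$
\Sigma\succeq\Sigma_0:=\operatorname{diag}(\chi,\mu,\dots,\mu).
$$

For such $\Sigma$, block elimination gives

$$
(A')^{-1}b=x_k^C+w_1h+\sum_{j\ge2}w_jv_{k+j},\qquad \Sigma w=\xi e_1. \tag{15}
$$

From $w^T\Sigma_0w\le w^T\Sigma w=\xi w_1$, we obtain

$$
\chi\Big(w_1-\frac\xi{2\chi}\Big)^2+\mu\sum_{j\ge2}w_j^2\le\mu R^2. \tag{16}
$$

The choice $\Sigma=\Sigma_0$ has $h^TA'h=\chi$, so $\mu\|h\|_{M'}^2\le\chi$. Since $h$ is $M'$-orthogonal to $v_{k+2},\dots,v_n$, (15) and (16) imply $\|(A')^{-1}b-\hat x\|_{M'}\le R$. The upper bound in (14) follows from $M'\succeq\nu I$.

For the lower bound, let $|t|<1$ and set

$$
w=\Big(\frac{\xi}{2\chi},\,tR,\,0,\dots,0\Big),\qquad g=\xi e_1-\Sigma_0w .
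$$

Then $g^Tw=\mu R^2(1-t^2)>0$. The matrix $\Sigma=\Sigma_0+gg^T/(g^Tw)$ satisfies $\Sigma\succeq\Sigma_0$ and $\Sigma w=\xi e_1$. Thus $\hat x+tRv_{k+2}$ is the solution for a consistent pair. Averaging the squared errors for $\pm t$ and letting $t\to1$ gives

$$
\Delta(z)^2\ge\|z-\hat x\|^2+R^2\|v_{k+2}\|^2 .
$$

It remains to choose $M'$ and $v_{k+2}$. Because $n\ge2k+3$, there is a unit vector $u$ orthogonal to the columns of both $V_{k+1}$ and $MV_{k+1}$. Let $P=I-uu^T$ and $M'=PMP+\nu uu^T$. Then $M'\succeq\nu I$ and $M'V_{k+1}=MV_{k+1}$, and we may take $v_{k+2}=u/\sqrt\nu$.

If $M'=M$ is required, choose $v_{k+2}$ in the span of eigenvectors for the $k+2$ smallest eigenvalues of $M$. The $k+1$ orthogonality conditions can be met there, and $\|v_{k+2}\|^2\ge1/m_{n-k-1}$. ∎

For CG or SYMMLQ, the upper bound in (14) needs $O(n)$ extra work per step and no extra products or solves. For the CG iterate, $\mu\|h\|_M^2\le\chi$ gives $\|x_k^C-\hat x\|\le R/\sqrt\nu$, so

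$$
R/\sqrt\nu\le\Delta(x_k^C)\le2R/\sqrt\nu .
$$

At $\hat x$, dividing the $M$-norm bound $R$ by $\sqrt\nu$ is exactly optimal. Storing all the Lanczos vectors and computing their Euclidean inner products cannot improve it.

**6.2. Comparison of CG and SYMMLQ.** Theorem 6 of Estrin et al. (2019) says that, without preconditioning, the CG error never exceeds the error of the SYMMLQ iterate $x_k^L$. With preconditioning, the sharp Euclidean statement is as follows.

**Proposition 9.** *Let $A$ and $M$ be SPD, with $C=\operatorname{cond}(M)>1$. For $k\ge2$ up to termination,*

$$
\|x_\star-x_k^C\|\le\frac{C+1}{2\sqrt C}\,\|x_\star-x_k^L\| .
$$

*The constant cannot be reduced, even for $n=3$ and $k=2$.*

*Proof.* We use the Kantorovich inequality (Greub and Rheinboldt, 1959),

$$
\|u\|\,\|Mu\|\le\frac{C+1}{2\sqrt C}\,u^TMu, \tag{17}
$$

in which equality holds for some $u\ne0$. Let $u=x_\star-x_k^C$ and $u'=x_\star-x_k^L$. Estrin et al. (2019, (17) and the identity preceding (18)) show, in the preconditioned variables, that $\|u'\|_M^2\ge\|u\|_M^2+\|u'-u\|_M^2$. Equivalently, $u^TMu\le(u')^TMu$. Hence $u^TMu\le\|u'\|\|Mu\|$, and (17) gives the bound.

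For sharpness, fix $c>0$, let $t>0$ be small, and consider the SPD system $Ty=e_1$ with

$$
T=\begin{bmatrix}2&1&0\\1&2&t\\0&t&ct\end{bmatrix}.
$$

Its second CG and SYMMLQ iterates are $(2/3,-1/3,0)$ and $(2/5,1/5,0)$. As $t\to0$, their errors tend to $g$ and $g+d$, where

$$
g=(0,\,0,\,1/(3c)),\qquad d=(4/15,\,-8/15,\,0),\qquad g\perp d .
$$

Given $M$ of order three with condition number $C$, take $u$ attaining equality in (17), and put $u'=(u^TMu/\|Mu\|^2)Mu$. Then $\|u\|/\|u'\|=(C+1)/(2\sqrt C)$, and $u'-u$ is nonzero and $M$-orthogonal to $u$. Scale $u$ so that $\|u'-u\|_M=\|d\|$, and choose $c$ so that $\|g\|=\|u\|_M$. There is then a $V$ with $V^TMV=I$, $Vg=u$, and $Vd=u'-u$. For $A=MVTV^TM$ and $b=MVe_1$, the two preconditioned errors tend to $u$ and $u'$ as $t\to0$. ∎

## 7. Previous bounds.

Without preconditioning, the near-optimality or optimality of Krylov information among deterministic algorithms is due to Chou (1987) and Nemirovsky (1991, 1992). The adversary in part 2 of Theorem 3 is of their type, and the polynomial used to analyze step 1 of Algorithm 1 is classical in that literature. Our construction places all but one of the hidden vectors where $M$ is large and the last where $M$ is small. The correction (7) shows that this is exactly the worst case. Theorems 4 and 5 show that optimality does not carry over to the preconditioned Krylov subspace.

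Dereziński, Epperly, and Meyer (2026) prove lower bounds for randomized linear solvers that match the classical iteration counts within small constant factors, including a version for the forward error. Chen, Epperly, Mahoney, Meyer, and Urschel (2026) consider further spectral sets. These bounds are expressed through the spectrum of the matrix being applied and do not address the change of norm caused by a preconditioner. Lemma 2 adapts two known ideas: hiding a chain by random rotations, as in Carmon, Duchi, Hinder, and Sidford (2020), and conditioning a Haar matrix on earlier queries, as in Dereziński et al.

Sarkis and Szyld (2007) and Wathen (2007) discuss how the choice of norm affects the convergence of preconditioned methods. Matalon and Spillane (2025) show that two GMRES residual curves can be prescribed simultaneously in different inner products, and they characterize the weight matrices that permit a given pair. Their results concern GMRES for general matrices. Here $A$ is symmetric, the spectrum of $M^{-1}A$ controls convergence in the $M$-norm, and Theorems 3, 5, and 7 cover all algorithms. We know of no earlier statement of these results.

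Strakoš and Tichý (2005) study error estimation in preconditioned CG, chiefly in the $A$-norm. For $M=I$, the ellipsoid (16), its sharpness, and the idea of moving from the CG iterate to a point with a smaller bound are due to Hallman (2020). Theorem 8 adds the Euclidean upper and lower bounds for $M\ne I$.

## 8. Concluding remarks.

Under preconditioning, the bounds of Estrin et al. (2019) measure the error in the $M$-norm, and no algorithm can in general return to the Euclidean norm without loss. Table 1 collects the size of that loss in the worst case. Theorem 8 gives the corresponding limit for an individual run.

**Table 1.** *Worst-case relative Euclidean error after $k$ products with $A$, in exact arithmetic and unrestricted dimension.*

| Assumptions | Methods | Error |
|---|---|---|
| Any $S$, $\operatorname{cond}(M)\le C$ | all | exactly $\Phi(C,\delta)$ |
| Any $S$, $\operatorname{cond}(M)\le C$ | best point of $\mathcal K_{k+1}$ | exactly $\Psi(C,\delta)$ |
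| $S=[1,\kappa]$, $\operatorname{cond}(A)\le K$, $K\ge\kappa$ | all | $\Phi(K/\kappa,\delta)$ within a factor $\sqrt{10}$ |
| $S=[1,\kappa]$, $\operatorname{cond}(A)\le K$ | best point of $\mathcal K_{k+1}$ | exactly $\Psi(K,\delta)$ |
| $S=S_\eta$, singular values of $A$ in $[a,Ka]$ | all | exactly the unpreconditioned value (13) |

We have not determined the exact constant in (9), or the exact optimal error for each individual $M$, which Theorem 3 only brackets. The lower bound in Theorem 8 uses the absence of an upper bound on the spectrum of $M^{-1}A$, so such information may permit smaller computable bounds. Rounding errors have not been analyzed.
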